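# Feedback That Is Truthful or Nearly Constant in Every Equilibrium of a Sanctioning Reputation Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Witkowski showed that peer-based payments to two buyers with binary signals admit a truthful equilibrium if and only if it is uncertain whether the seller is a cooperative commitment player. We control all equilibria, and we need neither a second buyer nor a commitment seller. In return, our mechanism deals privately with the seller in an arbitrarily small fraction of the transactions. We assume risk-neutral players who do not collude, distinct effort costs, and a probability of a commitment seller that is bounded away from one. For any finite signal set, with known noise and costs, we show that if honest reporting can be a strict best response at all, then there is a finite scheme with a truthful equilibrium in which, in *every* equilibrium, each buyer either is exactly honest or reports one fixed signal with probability above $1-\epsilon$. If each buyer is intrinsically honest with probability at least $\epsilon$, all equilibrium feedback is honest. For binary signals, the mechanism needs only bounds on the parameters.

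## 1 INTRODUCTION

A customer at an online auction site pays before she receives the good. She relies on the seller's fear of a bad rating, and he has reason for that fear only if ratings reflect what was delivered. The site observes neither his effort nor her experience. It must therefore reward honest feedback without being able to check it.

For products of fixed quality, the peer prediction method of Miller, Resnick and Zeckhauser (2005) does so by comparing the reports of two buyers. Jurca and Faltings (2006) compute the cheapest such payments by linear programming. Witkowski (2010) carried this approach over to *sanctioning* mechanisms, where quality is chosen by a strategic seller. His main result (Proposition 4 and Corollary 5) concerns two buyers and binary signals. The linear program is feasible if and only if the probability $\pi$ of a cooperative commitment seller satisfies $0<\pi<1$, and truthfulness is then a perfect Bayesian equilibrium. The mechanism must know $\pi$, the noise and the seller's strategy. Its budget is unbounded as $\pi\to0$, and it can have equilibria that are informative but dishonest (Section 4.5).

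Later work obtains a truthful equilibrium by other means. Witkowski, Seuken and Parkes (2011) hold the buyer's payment in escrow. Closest to our approach, Rahman (2012) lets a mediator secretly ask a worker to shirk now and then, and rewards a monitor whose report matches the request. He characterizes when such contracts can enforce a desired behavior as an equilibrium. We take the idea of secret tests from him. Its use for ruling out other equilibria meets a circularity: the worker obeys because the monitor is honest, and the monitor is honest because the worker obeys. If she merges or relabels signals, the mediator no longer knows which effort his test produces.

Equilibrium multiplicity has mostly been studied for exogenous signals and several reporters. Kong, Ligett and Schoenebeck (2016) classify the equilibria of binary peer prediction and give conditions under which honesty can be made the best paid one. Kong and Schoenebeck (2018) show that relabelings are an obstacle for mechanisms that do not know the prior. Matsushima and Noda (2020) obtain uniqueness when several informed agents monitor each other and some may prefer honesty. In our problem there may be just one reporter, and what her signal reveals depends on how the seller expects her to report.

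In this paper, we break the circularity by showing that the mechanism can certify the seller's hidden effort *whatever the buyer's strategy is*. His bids for a contract, its double and its quadruple bracket the cost of the effort that he will exert. Privately randomized stakes then confine the buyer to strategies under which either certification succeeds or her report is nearly constant. This gives three results.

* For any finite signal set, the condition under which honesty can be a strict best response also suffices to make every buyer honest or nearly constant in every equilibrium (Theorem 6). The scheme uses the noise, the effort costs and an upper bound on $\pi$. It uses neither the sanctions nor the seller's strategy, and the budget for an honest buyer stays bounded as $\pi\to0$.
* A buyer is honest in every equilibrium if she has a small probability of being intrinsically honest. Without this, she is honest in every equilibrium in which she can expect appreciable effort from a strategic seller (Corollary 7).
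* For binary signals, bounds on the noise and the costs suffice (Proposition 9). Working with bounds was left as future work by Witkowski.

We use instruments that his scheme does not, namely private messages and payments to the seller. Section 4.5 shows that his payments alone cannot give these conclusions.

## 2 THE MODEL

We follow Witkowski (2010) and study one Feedback Game, with the sanctioning mechanism taken as given. He has two buyers and two signals. We allow $n\ge1$ buyers and $K\ge2$ signals. All players are risk-neutral, and they communicate only with the mechanism.

### 2.1 PROCEDURE

After the buyers have paid, the seller chooses an effort $q^i\in\{q_1,\dots,q_M\}$ for each buyer $i$, where $M\ge2$. His costs add up over buyers, and effort $q_m$ costs $c_m$, with
$$0=c_1<c_2<\dots<c_M .$$
Buyer $i$ privately observes a signal in $S=\{s_1,\dots,s_K\}$. Given $q^i=q_m$, it is drawn from a distribution $f_m$, independently of everything else. We treat $f_m$ as a row vector and assume
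$$\varphi=\min_{m,s}f_m(s)>0 .$$

We call the signals **distinguishable** if no two of the vectors $(f_1(s),\dots,f_M(s))$, $s\in S$, are proportional. In Witkowski's *binary model*, $S=\{l,h\}$ with $s_1=l$, and $f_m(h)$ increases strictly with $m$. Its signals are always distinguishable.

### 2.2 SELLER BEHAVIOR

The sanctioning mechanism is an arbitrary function $W$ that assigns a continuation payoff for the seller to each profile of reports. A distribution $\bar q$ over effort vectors is **admissible** if every vector in its support maximizes the expectation of $W$ minus costs when reports are honest. This is the behavior that the sanctioning mechanism was designed to induce. It may be pure, mixed, or correlated across buyers.

### 2.3 COMMITMENT TYPES

With probability $\pi$ the seller is of a commitment type, who always exerts $q_M$ and makes all other choices optimally. Otherwise he is strategic. The mechanism knows a bound $\bar\pi<1$ with $0\le\pi\le\bar\pi$.

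Each buyer has one of finitely many private types, drawn independently of everything else. A *rational* type gets $0$ if she abstains. If she reports $r$ after signal $s$, she bears a cost $C^i\in[0,C]$ and gains an external benefit $\Delta^i(r|s)\in[0,\Delta]$, with $\Delta^i(s|s)=0$. We also allow an *intrinsically honest* type, who always reports her signal. Its probability may be zero. About the buyers' types, the mechanism knows only $C$ and $\Delta>0$.

### 2.4 THE FEEDBACK GAME

A **scheme** is a finite, possibly randomized procedure of the following form.

1. The mechanism exchanges private messages with the seller, who then chooses his efforts.
2. Each buyer receives her signal and a private message from the mechanism. Without seeing other reports, she reports an element of $S$ or abstains.
3. The mechanism makes non-negative payments and passes the reports to the sanctioning mechanism.

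At the outset, with a probability $\eta$ that we call the **test rate**, the mechanism may declare the game a **test**. It tells only the seller. The reports of a test are not passed on, so his continuation payoff is then a constant. All other games are called **rated**.

## 3 MECHANISM FRAMEWORK

We first state what we require of a scheme. We then describe the tests and compute what they reveal about the seller's effort.

### 3.1 SOLUTION CONCEPT

Our schemes pay at least $C+\Delta$ for every report. Abstention is thus strictly dominated by an honest report, and we disregard it. Their messages to a buyer are independent of everything that the seller sees. From his point of view, buyer $i$ is therefore a stochastic matrix $R^i$. Its entry $R^i(r|s)$, in row $s$ and column $r$, is the probability of report $r$ after signal $s$, averaged over her types and messages. Effort $q_m$ produces the report distribution $f_mR^i$.

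The buyer is **honest** if $R^i$ is the identity matrix $I$. She is **$\epsilon$-constant** if $R^i(s_1|s)>1-\epsilon$ for all $s$.

**Definition 1.** A scheme is **$\epsilon$-fully truthful** if the following hold for every $W$, every $\pi\le\bar\pi$ and all distributions of buyer types.

* **(T1)** For every admissible $\bar q$, there is a perfect Bayesian equilibrium in which the strategic seller plays $\bar q$ in rated games and every rational buyer strictly prefers the honest report.
* **(T2)** In every Bayes–Nash equilibrium, each buyer is honest or $\epsilon$-constant.

Condition (T1) is Witkowski's notion of truthfulness, applied to the games that the sanctioning mechanism sees. Condition (T2) is the additional requirement. It covers mixed and asymmetric equilibria.

### 3.2 THE TESTS

Assume that the signals are distinguishable, and fix $\epsilon\in(0,1)$. For each vertex of the convex hull of $f_1,\dots,f_M$, take the index of the cheapest effort with that distribution. Let $A$ be the set of these indices. Since the $f_m$ are not all equal, $|A|\ge2$.

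A vertex of a polytope is the unique maximizer of some linear function. After shifting and scaling, we obtain vectors $u_a\in[0,1]^S$, $a\in A$, and a number $\mu\in(0,1]$ such that
$$(f_a-f_m)\,u_a\ge\mu\qquad\text{whenever }f_m\ne f_a. \tag{1}$$
We set
$$\gamma=\tfrac18\min_m(c_{m+1}-c_m),\quad L=\frac{4c_M}{\epsilon\mu},\quad N=\Big\lceil\frac4{\epsilon\mu}\Big\rceil,\quad J=\Big\lceil\frac{4L}\gamma\Big\rceil,\quad w_a=Lu_a .$$
A *contract* $w\in\mathbb R_{\ge0}^S$ on buyer $i$ pays the seller $w(r)$ if she reports $r$. Let $Y=\{0,\gamma,\dots,J\gamma\}$. A test uses the random price procedure of Becker, DeGroot and Marschak (1964).

1. For each buyer $i$, each $a\in A$ and each $j\in\{1,2,4\}$, the seller submits a bid $b^i(a,j)\in Y$.
2. The mechanism draws $(a,j,y)$ uniformly from $A\times\{1,2,4\}\times Y$ and shows it to him.
3. For each $i$, he receives the contract $jw_a$ on buyer $i$ if $y\le b^i(a,j)$, and the fixed amount $y$ otherwise. He then chooses his efforts.

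His problem in a test separates over the buyers. We therefore fix a buyer and omit the index $i$.

### 3.3 EFFORT COMPUTATIONS

Against a buyer $R$, the strategic seller values the contract $w$ at
$$V_R(w)=\max_m\,(f_mRw-c_m).$$
The commitment type values it at $f_MRw$, since his effort is the same with or without it. It is known that preferences over contracts identify an agent's costs (Sinander 2023). We use a three-point version of this principle, whose point is that it holds for every $R$.

**Lemma 1.** *If $q_m$ is optimal under the contract $2w$, then*
$$V_R(2w)-2V_R(w)\;\le\;c_m\;\le\;V_R(4w)-2V_R(2w).$$

*Proof.* Let $v=f_mRw$. Then $V_R(2w)=2v-c_m$, while $V_R(w)\ge v-c_m$ and $V_R(4w)\ge4v-c_m$. Substitution gives both inequalities. □

The mechanism estimates the two bounds by
$$x_a^-=b(a,2)-2b(a,1),\qquad x_a^+=b(a,4)-2b(a,2).$$
We call the bids **certified** if $|x_a^\pm-c_a|\le5\gamma$ for all $a\in A$ and both signs. We call them **regular** if $b(a,j)\in[V_I(jw_a)-\gamma,\,V_I(jw_a)]$ for all $a$ and $j$. Let $R_0$ denote the strategy that always reports $s_1$.

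**Lemma 2.** *Let $R$ be arbitrary, and let both seller types play best responses to it.*

1. *Each bid lies in $[V-\gamma,V]$, where $V$ is the bidder's value for the contract.*
2. *If the bids are certified, then the seller is strategic, and under the contract $2w_a$ he exerts $q_a$.*
3. *Suppose $R=\rho I+\rho'R_0+\rho''E$ is a convex combination with $E$ stochastic, $\rho\ge\epsilon/2$ and $\rho''\le1/N$. Then all optimal bid vectors of the strategic seller are certified.*
4. *Regular bids are certified. If one optimal bid vector of the strategic seller is regular, then all his optimal bid vectors are certified.*

*Proof.* (1) We have $0\le V\le4L\le J\gamma$. By bidding the largest element of $Y$ that does not exceed $V$, the seller obtains $\max(V,y)$ for every $y$, and he cannot obtain more. Every draw has positive probability, so every best response obtains this amount for every $y$. A bid $b>V$ fails to do so at $y=b$, and a bid $b<V-\gamma$ fails at $y=b+\gamma$.

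Let $X_a^\pm$ be defined like $x_a^\pm$, with the bidder's values in place of his bids. Part 1 gives
$$|x_a^\pm-X_a^\pm|\le2\gamma . \tag{2}$$

(2) The values of the commitment type are linear in $j$, so he has $X_a^\pm=0$ and $|x_a^\pm|\le2\gamma$. As $|A|\ge2$, some $a\in A$ has $c_a\ge8\gamma$. His bids are therefore not certified.

Now let the strategic seller submit certified bids and exert $q_m$ under $2w_a$. By Lemma 1 and Equation 2,
$$c_a-7\gamma\le X_a^-\le c_m\le X_a^+\le c_a+7\gamma .$$
Distinct costs differ by at least $8\gamma$, so $m=a$.

(3) Let $f_m\ne f_a$. We have $(f_a-f_m)R_0=0$, and $|(f_a-f_m)Eu_a|\le1$ because $Eu_a\in[0,1]^S$. By Equation 1, for $j\in\{1,2,4\}$,
$$(f_a-f_m)R\,(jw_a)\ge jL\Big(\frac{\epsilon\mu}2-\frac1N\Big)\ge\frac{L\epsilon\mu}4=c_M\ge c_a-c_m .$$
If instead $f_m=f_a$, then $c_a\le c_m$ by the choice of $A$. So $q_a$ is optimal under all three contracts, and $V_R(jw_a)=jf_aRw_a-c_a$. It follows that $X_a^\pm=c_a$, and Equation 2 gives the claim.

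(4) The computation in part 3, applied to $I$, shows that regular bids satisfy $|x_a^\pm-c_a|\le2\gamma$. By part 1, two optimal bid vectors differ by at most $\gamma$ in each coordinate. Their numbers $x_a^\pm$ thus differ by at most $3\gamma$. □

## 4 THE PAYMENT SCHEME

We score a buyer's report against the certified effort. As in Jurca and Faltings (2006) and Witkowski (2010), the scores come from a linear program. We reserve the name LP 1 for Witkowski's program.

### 4.1 THE LINEAR PROGRAM

For scores $t(r,a)$ with $r\in S$ and $a\in A$, write $T(r|s)=\sum_{a\in A}f_a(s)\,t(r,a)$.

**LP 2.**
$$\begin{aligned}\min\ \ &\sum_{s\in S}T(s|s)\\ \text{s.t.}\ \ &T(s|s)-T(r|s)\ge1&&\text{for all }r\ne s,\\ &t(r,a)\ge0&&\text{for all }r,a.\end{aligned}$$

**Lemma 3.** *LP 2 is feasible if and only if the signals are distinguishable.*

*Proof.* If the vectors of $s$ and $s'$ are proportional, then $T(\cdot|s)$ is a positive multiple of $T(\cdot|s')$. These two functions cannot have different unique maximizers, so LP 2 is infeasible.

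Conversely, let the signals be distinguishable and put $\ell_s=(f_a(s))_{a\in A}$. No two of these vectors are proportional, because a linear relation that holds for all $f_a$ holds on their convex hull. Take the spherical score $t(r,a)=f_a(r)/\|\ell_r\|_2$. By the Cauchy–Schwarz inequality, $T(r|s)<\|\ell_s\|_2=T(s|s)$ for $r\neq s$. A large multiple of $t$ is feasible. □

When LP 2 is feasible, we fix an optimal solution $t$ and denote its value by $B^*$. Then $B^*\ge2$ and $0\le T(r|s)\le B^*$. This value also limits what any other scheme can achieve.

**Lemma 4.** *Suppose that, under some scheme and strategy profile, the honest report earns a buyer at least $D>0$ more in expected payment than any other report, after every signal. Then LP 2 is feasible, and her expected payment for honest reporting is at least $\varphi DB^*$.*

*Proof.* Let $\tau(r)\ge0$ be the random payment that she would receive for the report $r$, and let $z(r,m)=\mathbb E[\tau(r)\mathbf 1\{q^i=q_m\}]$. Write $f_m=\sum_{a\in A}\alpha_{ma}f_a$ with $\alpha_{ma}\ge0$, and put $t'(r,a)=\sum_m\alpha_{ma}z(r,m)$. Given $q^i$, her signal $s^i$ is independent of $\tau(r)$. Hence
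$$\mathbb E[\tau(r)\mathbf 1\{s^i=s\}]=\sum_mf_m(s)z(r,m)=\sum_{a\in A}f_a(s)t'(r,a).$$
Each signal has probability at least $\varphi$. So $t'/(\varphi D)$ is feasible, and its objective value is her expected payment divided by $\varphi D$. □

### 4.2 THE PAYMENTS

Fix a test rate $\eta\in(0,1)$, and set
$$G=\frac{4\Delta}{1-\bar\pi},\qquad\Gamma=\frac{4B^*}\varphi,\qquad\nu=\frac\eta{3|A|(J+1)} .$$
Here $\nu$ is the probability of a test with a given draw. Each buyer is privately told a **level** $k$, drawn uniformly from $\{1,\dots,N\}$ and independently of everything else. For the report $r$, she receives the sum of three amounts.

* A fee of $C+\Delta$.
* A bonus of $2\Delta$ if $r=s_1$.
* A score, paid only if the game is a test, the draw has the form $(a,2,0)$, and the bids on her are certified. The score is $G\,t(r,a)/\nu$ if these bids are regular, and $G\,\Gamma^k\,t(r,a)/\nu$ otherwise.

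The bonus decides her report when the score is too weak to matter. The levels ensure that, when the bids are not regular, the score is almost always either negligible or decisive. A privileged default message also appears in Pei and Strulovici (2021), and privately randomized rewards are used for unique implementation in teams by Halac, Lipnowski and Rappoport (2021).

### 4.3 EQUILIBRIUM ANALYSIS

One more lemma is needed for the main statement. Let the seller play a best response to the buyers' strategies. Conditional on a test, let $\lambda_0$ be the probability that the bids on our buyer are regular, and $\lambda_1$ the probability that they are certified but not regular. Put
$$\Lambda_k=G(\lambda_0+\lambda_1\Gamma^k).$$

**Lemma 5.** *After every signal, a rational buyer of level $k$ strictly prefers the honest report if $\Lambda_k>3\Delta$, and strictly prefers $s_1$ if $\Lambda_k<\varphi\Delta/B^*$. If all optimal bid vectors of the strategic seller are certified, the first case holds at every level.*

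*Proof.* At the price $y=0$ the contract is always awarded. By Lemma 2(2), the seller thus exerts $q_a$ whenever a score is paid for the draw $(a,2,0)$. The bids are independent of the draw, and the seller knows neither the buyer's level nor her type.

Let $P(s)\in[\varphi,1]$ be the overall probability of her signal $s$. Her expected utility from reporting $r$ after $s$, multiplied by $P(s)$, is therefore
$$U(r)=\Lambda_kT(r|s)+P(s)\big(C+\Delta-C^i+2\Delta\mathbf 1\{r=s_1\}+\Delta^i(r|s)\big).$$
For $r\ne s$, we get $U(s)-U(r)\ge\Lambda_k-3\Delta$. For $r\ne s_1$, we get $U(s_1)-U(r)\ge\varphi\Delta-\Lambda_kB^*$. This proves the first sentence. Under the hypothesis of the second, $\lambda_0+\lambda_1=1-\pi$, and so $\Lambda_k\ge G(1-\pi)\ge4\Delta$. □

**Theorem 6.** *In the model of Section 2, for any number $n\geq1$ of buyers, the following are equivalent.*

* *(a) The signals are distinguishable.*
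* *(b) For some scheme, some $W$ and some type distributions, there is an equilibrium in which a rational buyer strictly prefers the honest report after every signal.*
* *(c) For all $\epsilon,\eta\in(0,1)$, there is an $\epsilon$-fully truthful scheme with test rate $\eta$.*

*The scheme in (c) can be built from $(f_m,c_m)_{m}$, $\bar\pi$, $\Delta$, $C$, $\epsilon$ and $\eta$ alone. In each of its equilibria, the seller's expected payment is at most $n\eta(4L+\gamma)$, and that of each honest buyer is at most*
$$C+3\Delta+\frac{4\Delta B^*}{1-\bar\pi}. \tag{3}$$

*Proof.* By (T1), (c) implies (b). Lying benefits are non-negative, so under (b) the honest report earns a strictly higher expected payment after every signal. Lemmas 4 and 3 then give (a). We now assume (a) and consider the scheme of Sections 3.2 and 4.2.

*Condition (T1).* Let all buyers be honest. Let the strategic seller play $\bar q$ in rated games, which is optimal by admissibility. In tests, let both seller types bid optimally, and let the strategic type choose optimal efforts after all bids and draws. By Lemma 2(3) with $\rho=1$, all his optimal bid vectors are certified. By Lemma 5, every rational buyer strictly prefers the honest report. All information sets of the buyers are reached, and the seller keeps his prior about their types and levels. This is a perfect Bayesian equilibrium.

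*Condition (T2).* Fix an equilibrium and a buyer with strategy $R$.

Suppose first that $\lambda_0>0$. Regular bids are certified, so by Lemma 2(2) they come from the strategic seller. By Lemma 2(4), all his optimal bid vectors are certified. Lemma 5 gives $R=I$.

Suppose now that $\lambda_0=0$, so that $\Lambda_k=G\lambda_1\Gamma^k$. The endpoints of the interval $[\varphi\Delta/B^*,\,3\Delta]$ are positive and have ratio $3B^*/\varphi<\Gamma$. Hence at most one of the $N$ levels has $\Lambda_k$ in this interval. At each other level, Lemma 5 shows that the rational types all play $I$ or all play $R_0$. The intrinsically honest type plays $I$. Averaging over levels and types gives a convex combination
$$R=\rho I+\rho'R_0+\rho''E,\qquad E\text{ stochastic},\quad\rho''\le1/N\le\epsilon/4 .$$
If $\rho<\epsilon/2$, then $\rho'>1-\epsilon$, and the buyer is $\epsilon$-constant. If $\rho\ge\epsilon/2$, then all optimal bid vectors of the strategic seller are certified by Lemma 2(3), and Lemma 5 gives $R=I$.

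*The payments.* The seller is paid only in tests, and at most $J\gamma\le4L+\gamma$ per buyer. If a buyer is honest, the strategic seller's bids on her are regular by Lemma 2(1). So $\lambda_0=1-\pi$ and $\lambda_1=0$, and her expected score is $G(1-\pi)B^*\le GB^*$. Adding the fee and the bonus gives Equation 3. □

The equivalence of (a) and (b) is in the spirit of Rahman (2012). The contribution of the theorem is that (c) needs no further condition.

The bound in Equation 3 does not depend on $\epsilon$, $\eta$, $W$ or $\bar q$. By Lemma 4, every scheme that makes honesty optimal against lying benefits $\Delta$ pays at least $\varphi\Delta B^*$. Apart from the participation cost, our budget is thus optimal up to a factor of order $1/(\varphi(1-\bar\pi))$. Since $L$ does not depend on $\eta$, the seller's expected payment vanishes as $\eta\to0$.

The next statement gives two circumstances that exclude the second alternative in (T2).

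**Corollary 7.** *Consider any equilibrium of an $\epsilon$-fully truthful scheme from Theorem 6.*

1. *Every buyer who is intrinsically honest with probability at least $\epsilon$ is honest.*
2. *Suppose $\epsilon(\max W-\min W)<c_2$. Then every buyer who receives an effort above $q_1$ with probability greater than $\pi+\eta$ is honest.*

*Proof.* (1) Such a buyer has $R^i(s_1|s_2)\le1-\epsilon$, so she is not $\epsilon$-constant.

(2) Let buyer $i$ be $\epsilon$-constant. Lowering her effort to $q_1$ changes the distribution of the report profile by at most $\epsilon$ in total variation, and it saves at least $c_2$. The strategic seller therefore gives her $q_1$ in every rated game. She can receive more only from the commitment type or in a test. □

In Witkowski's account, a buyer pays only if her belief in cooperation exceeds a threshold. If this threshold is at least $\pi+\eta$ and $\epsilon$ is small enough, part 2 says that in every equilibrium, *every buyer who pays reports honestly*.

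When the seller mixes enough and $W$ is known, the tests can be hidden inside his own randomization.

**Corollary 8.** *Let the signals be distinguishable, and let the mechanism also know $W$. Let $\bar q$ be admissible and give probability at least $\eta$ to each vector $(q_m,\dots,q_m)$ with $m\in A\cup\{1\}$. Then there is a scheme that passes on all reports and, for this $W$, satisfies (T2) and has a perfect Bayesian equilibrium with honest buyers in which the strategic seller's efforts are distributed exactly as $\bar q$.*

*Proof.* Modify our scheme by passing on the reports $r$ of a test and paying the seller an additional $\max W-W(r)$. This payment and his continuation payoff add up to a constant, so all incentives are unchanged.

Against honest buyers, let him bid identically for all of them. Let him exert $q_a$ if he is awarded $jw_a$, and $q_1$ otherwise. His efforts in a test then have a distribution $\tilde q$ on the stated vectors. So $(\bar q-\eta\tilde q)/(1-\eta)$ is a probability distribution with support inside that of $\bar q$, and it is admissible. Apply (T1) to it. □

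In the binary model $A=\{1,M\}$. With two effort levels, Corollary 8 therefore applies for small $\eta$ whenever the seller mixes independently and non-trivially for each buyer.

### 4.4 BOUNDS ON THE PARAMETERS

In the binary model, neither bids nor levels are needed. It suffices to add our bonus to a test of Rahman's kind with high stakes.

**Proposition 9.** *In the binary model, suppose that the mechanism knows only $\bar\pi$, $\Delta$, $C$ and bounds $\bar c\ge c_M$ and $0<d\le f_M(h)-f_1(h)$. For all $\epsilon,\eta\in(0,1)$, there is one scheme with test rate $\eta$ that is $\epsilon$-fully truthful for all parameters within these bounds. The seller sends no message, and each buyer's expected payment is at most $C+3\Delta+G'$, where $G'=16\Delta/((1-\bar\pi)d)$.*

*Proof.* In a test, the mechanism shows the seller a fair coin $z\in\{l,h\}$. If $z=h$, it pays him $L'=2\bar c/(\epsilon d)$ for each report $h$. If $z=l$, it pays him nothing. Each buyer receives the fee $C+\Delta$, the bonus $2\Delta$ for the report $l$, and $G'/\eta$ if the game is a test and her report equals $z$. The bound on her expected payment is immediate.

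Let the seller play a best response to a buyer $R$, and put
$$\delta=\Pr(s^i=h\mid\text{test},z=h)-\Pr(s^i=h\mid\text{test},z=l).$$
After either signal $s$, the last part of her payment favors the honest report by $G'\delta/(2P(s))$ in expectation. The strategic seller exerts $q_1$ when $z=l$, so $\delta\ge0$. Together with the bonus, this makes $l$ her strict best response after the signal $l$. Hence $R(h|l)=0$ in every equilibrium.

If $R(h|h)<\epsilon$, she is $\epsilon$-constant. Otherwise, any effort $q_m$ that is optimal at $z=h$ satisfies
$$L'\epsilon\,\big(f_M(h)-f_m(h)\big)\le c_M-c_m\le\bar c ,$$
so that $f_m(h)\ge f_1(h)+d/2$. Then $\delta\ge(1-\pi)d/2$, and the honest report is favored by at least $4\Delta$. This exceeds the bonus plus any lying benefit, so $R=I$. We have proved (T2). The same computation with $R=I$, and with $\bar q$ played in rated games, proves (T1). □

Corollary 7 holds for this scheme with the same proof.

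### 4.5 LIMITS OF FEASIBILITY

We finally show that the qualifications in our results are needed, and we compare with LP 1. Recall that LP 1 pays each of two buyers an amount $\tau(r,r')\ge0$ that depends on her report $r$ and the other buyer's report $r'$. It requires honesty to win by a margin, here taken to be at least $\Delta$, against an honest peer. The seller's two efforts are independent given his type, and the strategic type gives each buyer $q_M$ with probability less than one.

**Proposition 10.**

1. *Let $\pi=0$, and fix any scheme and any $W$. Let each buyer be intrinsically honest with probability $\xi$, and otherwise rational without costs or benefits. For all sufficiently small $\xi\ge0$, there is a Bayes–Nash equilibrium in which the rational buyers ignore their signals.*
2. *If $\pi=0$ and the seller always gives a buyer the same effort, no scheme makes her strictly prefer honesty after every signal.*
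3. *In the binary model with $0<\pi<1$, every feasible solution of LP 1 has a budget of at least $2\Delta\varphi^4/\pi$. If $W$ is constant and the buyers are rational without costs or benefits, it also has an equilibrium with $R^i(h|l)=0$ and $\varphi<R^i(h|h)<1$ for both buyers.*

*Proof.* (1) Take an equilibrium of the finite game in which all efforts are fixed at $q_1$ and rational buyers do not see their signals. A buyer's signal is then independent of everything else, so she gains nothing from seeing it. Let $H$ bound the range of the seller's payments plus continuation payoff. Whatever messages he has sent, raising the effort for $e$ buyers gains him at most $e\xi H$ and costs at least $ec_2$. For $\xi H\le c_2$, we thus have an equilibrium of the full game.

(2) Her signal is independent of everything else, so the expected payment for each report is the same after every signal. Two different reports cannot both be the uniquely best paid one.

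(3) Let $g(h|s)$ be the probability that the other buyer's signal is $h$, given the own signal $s$. The covariance of the two events that a signal is $h$ equals $\pi(1-\pi)$ times a product of two numbers in $(0,1)$. Dividing by $P(h)P(l)\ge\varphi^2$ gives
$$0<g(h|h)-g(h|l)\le\pi/\varphi^2 .$$
Adding the two honesty constraints gives
$$\big(g(h|h)-g(h|l)\big)\big(\tau(h,h)+\tau(l,l)-\tau(h,l)-\tau(l,h)\big)\ge2\Delta .$$
Hence $\tau(h,h)+\tau(l,l)\ge2\Delta\varphi^2/\pi$. Each pair of signals has probability at least $\varphi^2$, which proves the bound on the budget.

The equilibrium is one of those found by Kong, Ligett and Schoenebeck (2016, Theorem 4.1). With $W$ constant, the strategic seller always exerts $q_1$. A buyer's gain from reporting $h$ rather than $l$ is an increasing affine function of the probability that her peer reports $h$. It vanishes at some $g^*\in(g(h|l),g(h|h))$. Let the peer report $h$ with probability $g^*/g(h|h)\in(\varphi,1)$ after $h$, and never after $l$. The buyer is then indifferent after $h$ and prefers $l$ after $l$. Doing this for both buyers gives an equilibrium. □

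By part 1, the second alternative in (T2) cannot be dropped, and $\epsilon$-constant cannot be replaced by constant. By part 2, the seller must in general be led away from $\bar q$ now and then. By part 3, the payments of LP 1 can violate (T2) for every $\epsilon\le\varphi$.

## 5 CONCLUSION

The seller's temptation to cheat can serve as a source of ground truth. Because efforts have different costs, his valuations of contracts reveal what he will do, even when the buyer is dishonest. Whenever honest feedback can be a strict best response, this allows a finite scheme to remove every equilibrium in which a buyer is neither honest nor nearly constant. One buyer suffices, and no commitment seller is needed.

Three limitations remain. Our budget bounds are in expectation: realized payments grow like $1/\eta$, and in the general scheme the payments after irregular bids grow exponentially in $1/\epsilon$. With more than two signals, we use the exact noise and costs. Finally, the seller must be unable to tell a buyer that she is being tested. It would be valuable to know how much of Theorem 6 survives if he can.
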